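\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wh}{\widehat}

\title{Quadratic controllability functions as time of motion for the canonical system: complete description and sharp comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{center}Mathematics Subject Classification 2020: 93B50, 93B52, 93D40\end{center}

\begin{abstract}
We consider the canonical system of dimension $n\ge2$ with $|u|\le d$, and controllability functions defined by Korobov's equation with a constant positive definite matrix. An explicit formula with $n$ free parameters gives all such functions that are $C^1$ and equal the time of motion under a continuous control, regularity being required outside the origin. We construct a function of this class which, once its bound is raised to $d\sqrt{\ln\ln n+O(1)}$, is at every point at least as fast as every function of the class with bound $d$. This is optimal in the class up to the term $O(1)$. For the family of Choque-Rivero, Korobov and Skoryk the corresponding factor is at least of order $n/\sqrt{\ln n}$. For large $n$ we also find the order of the greatest gain in time over that family, and the asymptotics of the least bound with which the class performs a rest-to-rest transfer.
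\end{abstract}

\section{Introduction}

The synthesis problem for a control system
$$\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\Omega,$$
asks for a control $u(x)\in\Omega$ under which every trajectory reaches the origin in finite time. If this time is to be minimal \cite{pont}, it is governed by the Bellman equation, and its derivative along the motion equals $-1$. The optimal control is seldom explicit. Korobov's method \cite{kor} replaces the minimal time by a controllability function $\Theta(x)$ which satisfies $\dot\Theta\le-\beta\Theta^{1-1/\alpha}$ for some $\alpha,\beta>0$. If $\dot\Theta=-1$, then $\Theta(x)$ is the exact time of motion from $x$.

We study this case for the canonical system
\begin{equation}\label{sys}
\dot x_1=u,\quad \dot x_k=x_{k-1}\quad(k=2,\dots,n),\qquad |u|\le d,\quad n\ge2 .
\end{equation}
A \emph{quadratic} controllability function is given by $\Theta(0)=0$ and, for $x\ne0$, by the equation
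\begin{equation}\label{eq}
\bigl(P^{-1}\Theta^{-N}x,\ \Theta^{-N}x\bigr)=1,\qquad N={\rm diag}(1,\dots,n),
\end{equation}
where $P$ is a constant positive definite matrix. In the notation of \cite{I}, $P=2a_0F^{-1}$. We call $P$ \emph{admissible} if \eqref{eq} has a positive solution $\Theta\in C^1(\R^n\setminus\{0\})$ such that $\dot\Theta=-1$ for some control $u\in C(\R^n\setminus\{0\})$. The form of the control is not prescribed. The restriction $|u|\le d$ will be met by scaling $P$.

Korobov and Sklyar \cite{ks} found one admissible matrix, which we denote by $W$. Choque-Rivero, Korobov and Skoryk \cite{I} looked for $P$ among diagonally scaled Hankel matrices. Their theorem gives the multiples of $W$ with a modified corner entry, so it has one parameter besides the scale. General linear systems are treated in \cite{II}. Choque-Rivero \cite{ch21,ch23} enlarged the range of this parameter. Korobov and Andriienko \cite{ka} dropped the Hankel assumption and worked out the parameter sets in low dimensions. The same matrix conditions occur in the theory of homogeneous stabilization, where their solvability is known for every controllable pair; see \cite{zim} and \cite[Theorem 2]{pk}. For a fixed system, Ovseevich \cite{ov} obtained a local feedback whose time of motion has the order of the minimal time. Finite-time feedbacks of another kind, built from value functions, are studied in \cite{wcm}.

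Our aim is to find all admissible matrices in every dimension, and to determine how much is gained by leaving the Hankel family. We prove the following.
\begin{enumerate}
\item The admissible matrices are given, without repetition, by an explicit formula with $n$ parameters. No determinant conditions remain to be checked (Theorem \ref{t1}).
\item One explicit admissible matrix, used with the bound $d\sqrt{\ln\ln n+O(1)}$, is at least as fast at every point as every admissible matrix used with the bound $d$. This is sharp up to the term $O(1)$. The Hankel family needs a bound at least of order $dn/\sqrt{\ln n}$ (Theorem \ref{t2}).
\item Let the bounds be equal, let $0<\varepsilon<1$, and let $n$ be large. On an open set of initial points, the time of the whole Hankel family can be reduced by a factor of order $\varepsilon n^2/\ln n$, while the Korobov--Sklyar time is nowhere exceeded by more than the factor $1/(1-\varepsilon)$. The order $n^2/\ln n$ is the best possible for admissible matrices (Theorem \ref{t3}).
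\item For a rest-to-rest transfer, the least bound needed by admissible matrices is asymptotically $\frac{2\sqrt2}{\pi}\sqrt{n\ln n}$ times that of the time optimal control. For the Hankel family this ratio is at least of order $n$ (Theorem \ref{t4}).
\end{enumerate}
All optimality statements refer to the class \eqref{eq}. The absolute constants are not optimized.

The key observation is that the matrix $NP+PN$ satisfies the same linear equation as $P$, with the spectrum shifted by $1/2$. That equation is then solved by a known device, the decomposition of a state covariance matrix into spectral lines. It goes back to Carath\'eodory and Fej\'er and was developed by Georgiou \cite{g00,g02}. The shift also forces a monotonicity property on the spectral density of $P$, and the sharp estimates rest on this property.

\section{Preliminary results}

Write \eqref{sys} as $\dot x=Ax+bu$, where $b=(1,0,\dots,0)^*$. Put
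$$G=A+N,\qquad s_k=k(k+1)/2,\qquad s=s_n .$$
The star denotes the conjugate transpose, and matrix inequalities are inequalities of quadratic forms. The letters $C,c$ denote positive absolute constants. Integrals without limits are taken over $\R$.

For $\sigma\in\{0,\frac12\}$, let $\cL_\sigma$ be the space of real symmetric matrices $R$ such that
\begin{equation}\label{lyap}
(G-\sigma I)R+R(G-\sigma I)^*=-(bh^*+hb^*)
\end{equation}
for some $h\in\R^n$. We call $h$ the \emph{vector of} $R$. It is unique and depends linearly on $R$. It also determines $R$, since the eigenvalues of $G-\sigma I$ are positive. For a positive definite $P\in\cL_0$ with vector $h$, set
\begin{equation}\label{m}
a=P^{-1}h,\qquad m(P)=(Pa,a)=\max_{\xi\in\R^n}\{2(h,\xi)-(P\xi,\xi)\},\qquad \wh P=P/m(P).
\end{equation}
The function $m$ is positive, convex and homogeneous of degree one.

The sufficiency part of the first lemma is known \cite{I,zim}.

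\begin{lem}\label{l1}
A matrix $P>0$ is admissible if and only if $P\in\cL_0$ and $Q=NP+PN>0$. In this case \eqref{eq} has exactly one positive root, which is analytic in $x\neq0$. The only continuous control with $\dot\Theta=-1$ is $u=(a,\Theta^{-N}x)$, and $\max u^2=m(P)$.
\end{lem}

\begin{proof}
Let $\Theta$ be a positive $C^1$ solution of \eqref{eq}, and let $S=\{z:(P^{-1}z,z)=1\}$. For fixed $x\ne0$ the equation has finitely many roots, and $\Theta(r^Nx)/r$ is one of them for each $r>0$. By continuity, $\Theta(r^Nx)=r\Theta(x)$. Hence $\nabla\Theta\ne0$, and $\{\Theta=1\}$ is a nonempty $C^1$ hypersurface contained in $S$. It is open and closed in the connected set $S$, so it equals $S$.

Put $z=\Theta^{-N}x$ and $\xi=P^{-1}z$. Differentiation of \eqref{eq} gives
$$(Q\xi,\xi)\nabla\Theta=2\,\Theta\,\Theta^{-N}\xi .$$
Thus $(Q\xi,\xi)\ne0$ on $P^{-1}S$. Since $q_{11}=2p_{11}>0$, we get $Q>0$. Conversely, if $Q>0$, the left side of \eqref{eq} has a negative derivative in $\Theta$ and decreases from $\infty$ to $0$. The root is then unique and analytic.

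Now let $Q>0$. We have $\Theta\,\Theta^{-N}(Ax+bu)=Az+bu$ and $(Q\xi,\xi)=2(Nz,\xi)$. Therefore $\dot\Theta=-1$ is equivalent to
$$(GP\xi,\xi)+\xi_1u=0 .$$
If this holds, the form $(GP\xi,\xi)$ vanishes for $\xi_1=0$, so it equals $-\xi_1(h,\xi)$ for some $h$. This means that $P\in\cL_0$. Then $u=(h,\xi)=(a,z)$ on the dense set where $\xi_1\ne0$, and hence everywhere. Conversely, for $P\in\cL_0$ this control satisfies the displayed equality. Finally, $\max_S(a,z)^2=(Pa,a)$.
\end{proof}

\begin{lem}\label{l2}
Let $P$ be real symmetric and $Q=NP+PN$. Then $P\in\cL_0$ with vector $h$ if and only if $Q\in\cL_{1/2}$ with vector $Nh$. Moreover, $Q>0$ implies $P>0$.
\end{lem}

\begin{proof}
Put $\mathcal NX=NX+XN$ and $\mathcal GX=GX+XG^*$. From $NA-AN=A$ and $Nb=b$ we obtain
$$(\mathcal N-1)\mathcal G=(\mathcal G-1)\mathcal N,\qquad
(\mathcal N-1)(bh^*+hb^*)=b(Nh)^*+(Nh)b^* .$$
The operator $\mathcal N-1$ multiplies the $(j,k)$ entry by $j+k-1$, so it is invertible. Applying it to \eqref{lyap} with $\sigma=0$ proves the first claim. The second follows from $P=\int_0^1t^NQt^N\,dt/t$.
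\end{proof}

Let $v(\lambda)=(\lambda I-G)^{-1}b$. Its components are
$$v_k(\lambda)=\frac1{(\lambda-1)\cdots(\lambda-k)} .$$
For $\xi\in\R^n$ put $f_\xi=\sum\xi_kv_k$. These functions form the space $\cR$ of all real fractions with denominator $(\lambda-1)\cdots(\lambda-n)$ and numerator of degree less than $n$. In particular, the values of $v$ at any $n$ distinct points are linearly independent.

A \emph{symmetric system} consists of real numbers $\eta_1<\dots<\eta_n$ and weights $\gamma_l>0$ with $\eta_{n+1-l}=-\eta_l$ and $\gamma_{n+1-l}=\gamma_l$. It has $n$ free parameters. The next lemma is the form of the spectral line decomposition \cite{g00,g02} that we need. The skew-symmetry argument and the value of $a_1$ appear in \cite[Lemma 2.1]{I}.

\begin{lem}\label{l3}
The formula
\begin{equation}\label{lines}
R=\sum_{l=1}^n\gamma_l\,v(\sigma+i\eta_l)\,v(\sigma+i\eta_l)^*
\end{equation}
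is a bijection from the symmetric systems onto the positive definite matrices of $\cL_\sigma$. The vector of $R$ is $\sum\gamma_lv(\sigma+i\eta_l)$. For every positive definite $P\in\cL_0$ we have $a_1=-s$.
\end{lem}

\begin{proof}
For $y=v(\sigma+i\eta)$ we have $(G-\sigma I)y=i\eta y-b$. Hence $\re(yy^*)$ belongs to $\cL_\sigma$ and has the vector $\re y$. The sum \eqref{lines} is real and positive definite, so it lies in $\cL_\sigma$ and has the stated vector $h$. Write it as $V\Gamma V^*$, where $V$ has the columns $v(\sigma+i\eta_l)$ and $\Gamma={\rm diag}(\gamma_l)$. Then $h^*R^{-1}V=(1,\dots,1)$. So the columns of $V$ are eigenvectors of
$$K=G-\sigma I+bh^*R^{-1}$$
with eigenvalues $i\eta_l$. Thus $R$ determines the $\eta_l$, and then the $\gamma_l$.

Conversely, let $R>0$ belong to $\cL_\sigma$, and define $K$ by the same formula. Then $KR+RK^*=0$, so the real matrix $R^{-1/2}KR^{1/2}$ is skew-symmetric. Applying $R^{1/2}$ to an orthonormal eigenbasis, we get $R=\sum y_ly_l^*$ with independent vectors $y_l$ such that $Ky_l=i\eta_ly_l$. The last equality shows that $y_l$ is a multiple of $v(\sigma+i\eta_l)$. Hence the $\eta_l$ are distinct and \eqref{lines} holds with $\gamma_l>0$. The system is symmetric because $K$ and $R$ are real. For $\sigma=0$ we have $0={\rm tr}\,K=s+a_1$.
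\end{proof}

These three lemmas suffice to describe the admissible matrices. To compare them we use integral representations. We say that $P$ has the \emph{density} $\rho$ if $\rho\ge0$ is even, measurable and bounded, and
$$(P\xi,\xi)=\int|f_\xi(i\omega)|^2\rho(\omega)\,d\omega\qquad(\xi\in\R^n).$$
By the beginning of the last proof, such a $P$ lies in $\cL_0$, with $h=\int\re v(i\omega)\rho(\omega)\,d\omega$. The integral converges since $\re v(i\omega)=O(\omega^{-2})$. If $P>0$, then \eqref{m} becomes
\begin{equation}\label{mrho}
m(P)=\max_{f\in\cR}\int\bigl(1-|1-f(i\omega)|^2\bigr)\rho(\omega)\,d\omega .
\end{equation}

For $0\le j\le n$, let $\zeta^j$ be the vector with components $\zeta^j_k=j(j-1)\cdots(j-k+1)$. Then $G^*\zeta^j=j\zeta^j$, so $f_{\zeta^j}=j/(\lambda-j)$. Also $\zeta^j-\zeta^{j-1}=N\zeta^j/j$ for $j\ge1$. For $P\in\cL_0$, the numbers $g_j=-(h,\zeta^j)$ determine $h$, and hence $P$. If $P$ has the density $\rho$, then
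\begin{equation}\label{g}
g_0=0,\qquad g_j=\int\frac{j^2}{j^2+\omega^2}\,\rho(\omega)\,d\omega\quad(1\le j\le n).
\end{equation}

\begin{lem}\label{l4}
Every admissible matrix has a continuous density $\rho$ with the following property. If $M(\omega)=2\omega\rho(\omega)$, then $M(\omega)/\tanh\pi\omega$ is nondecreasing on $(0,\infty)$. In particular, $M$ is nondecreasing.
\end{lem}

\begin{proof}
For $\eta\in\R$ define $R_\eta$ by $NR_\eta+R_\eta N=\re(yy^*)$, where $y=v(\frac12+i\eta)$. By Lemmas \ref{l1}--\ref{l3}, every admissible matrix has the form $\sum\gamma_lR_{\eta_l}$. By Lemma \ref{l2}, $R_\eta\in\cL_0$ with the vector $N^{-1}\re y$. Its numbers $g_j$ therefore satisfy
\begin{equation}\label{dg}
g_j-g_{j-1}=-\frac1j\re f_{\zeta^j}\bigl(\tfrac12+i\eta\bigr)=\frac{j-\frac12}{(j-\frac12)^2+\eta^2}.
\end{equation}
Let $\psi$ be the digamma function. Then $g_j=g(j)$, where
$$g(\lambda)=\tfrac12\sum_{\pm}\bigl[\psi(\lambda+\tfrac12\pm i\eta)-\psi(\tfrac12\pm i\eta)\bigr].$$
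The function $g(\lambda)/\lambda$ is analytic and bounded for $\re\lambda\ge0$. Apply the Poisson formula to its real part, and use ${\rm Im}\,\psi(\frac12+it)=\frac\pi2\tanh\pi t$. This gives \eqref{g} with
$$\rho_\eta(\omega)=\frac{\tanh\pi(\omega+\eta)+\tanh\pi(\omega-\eta)}{4\omega}
=\frac{\tanh\pi\omega}{2\omega}\cdot\frac{\cosh^2\pi\omega}{\cosh^2\pi\omega+\sinh^2\pi\eta}.$$
So $R_\eta$ has the density $\rho_\eta$. The last factor is nondecreasing for $\omega>0$.
\end{proof}

Put $\|\phi\|^2=\int|\phi(i\omega)|^2d\omega$. If $\phi$ is a fraction with denominator $\prod(\lambda-\beta_j)$, where $\beta_j>0$, and $\phi(\infty)=0$, then
\begin{equation}\label{tm}
|\phi(i\omega)|^2\le\frac{\sum\beta_j}{\pi\omega^2}\,\|\phi\|^2 .
\end{equation}
This is the Cauchy inequality for the expansion of $\phi$ in the orthonormal Takenaka--Malmquist basis $\frac{\sqrt{\beta_j/\pi}}{\lambda-\beta_j}\prod_{l<j}\frac{\lambda+\beta_l}{\lambda-\beta_l}$.

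For $1\le k\le n$ and $\omega>0$ put
$$B_k(\lambda)=\prod_{j=1}^k\frac{\lambda+j}{\lambda-j},\qquad
\chi_k(\lambda)=\frac{\lambda\,(B_k(\lambda)-1)}{2s_k},\qquad
\theta_k(\omega)=\sum_{j=1}^k\arctan\frac j\omega\le\frac{s_k}\omega .$$
Then $\chi_k(\infty)=1$, $B_k(i\omega)=e^{-2i\theta_k}$ and $|\chi_k(i\omega)|=\omega|\sin\theta_k|/s_k\le1$. We also set
$$L(\omega)=\int_\omega^\infty\frac{s^2}{s^2+3t^2}\,\frac{dt}t=\frac12\ln\Bigl(1+\frac{s^2}{3\omega^2}\Bigr),\qquad
\ell(\omega)=1+\ln\Bigl(1+\frac s\omega\Bigr).$$
The function $\ell$ is decreasing, and $|\ell(\omega)-\ell(\omega')|\le|\ln(\omega/\omega')|$.

\begin{lem}\label{l5}
Let $P$ be admissible, and let $M$ be as in Lemma \ref{l4}. Then
\begin{equation}\label{low}
m(P)\ge\int_0^\infty\frac{s^2}{s^2+3\omega^2}\,M(\omega)\frac{d\omega}\omega=\int_0^\infty L\,dM ,
\end{equation}
and for all $\xi\in\R^n$
\begin{equation}\label{env}
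(\wh P\xi,\xi)\le\int_0^s|f_\xi(i\omega)|^2E(\omega)\frac{d\omega}\omega,\qquad
E(\omega)=\min\Bigl\{\frac1{\ell(\omega)}+\frac{99}{\ell(\omega)^2},\ \frac{99\,\omega}{\ell(1)}\Bigr\}.
\end{equation}
\end{lem}

\begin{proof}
We have $\sin^2\theta\le3\theta^2/(3+\theta^2)$ for all $\theta>0$. Indeed, $\sin^{-2}\theta\ge\theta^{-2}+\frac13$ on $(0,\pi)$, and the claim is trivial for $\theta^2\ge\frac32$. Since $\theta_n\le s/\omega$, it follows that $|\chi_n(i\omega)|^2\le3\omega^2/(s^2+3\omega^2)$. Taking $f=1-\chi_n$ in \eqref{mrho} gives the inequality in \eqref{low}. The equality follows by changing the order of integration, since $M(0)=0$.

To prove \eqref{env}, assume $m(P)=1$ and write $f=f_\xi(i\omega)$. By \eqref{tm}, $\int_{|\omega|>s}|f|^2d\omega\le\frac2\pi\|f\|^2$. Hence $\|f\|^2\le2\pi\int_0^s|f|^2d\omega$. By \eqref{low}, $\int_{|\omega|>s}\rho\,\omega^{-2}d\omega\le4/s^2$. Using \eqref{tm} again, we get
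$$\int_{|\omega|>s}|f|^2\rho\,d\omega\le\frac4{\pi s}\|f\|^2\le\frac8s\int_0^s|f|^2d\omega .$$
It remains to show that $M(\omega)+8\omega/s\le E(\omega)$ for $0<\omega\le s$.

Since $M$ is nondecreasing, \eqref{low} gives $M\le1/L$. Put $y=s/\omega\ge1$. Then $L>1/7$. Also $\ell-L\le1+\ln2<1.7$, because $(1+y)^2\le4(1+y^2/3)$. Hence $1/L\le13/\ell$ and $1/L\le1/\ell+23/\ell^2$. Moreover $\ell\le2\sqrt y$. Therefore
$$M(\omega)+8\omega/s\le1/\ell(\omega)+55/\ell(\omega)^2 .$$
For $\omega\ge1$ the right side is at most $56\,\omega/\ell(1)$, since $\ell(1)\le\ell(\omega)+\ln\omega\le\omega\ell(\omega)$. For $\omega\le1$, Lemma \ref{l4} gives $M(\omega)\le4\omega M(1)\le52\,\omega/\ell(1)$, while $8\omega/s\le32\,\omega/\ell(1)$.
\end{proof}

We now introduce the matrices that will attain these bounds.

\begin{lem}\label{l6}
Let $\alpha\not\equiv0$ be a nonnegative, nondecreasing, bounded function on $[1,\infty)$. Then the matrix $P[\alpha]$ with the density
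$$\rho(\omega)=\frac1\pi\int_1^\infty\frac{\alpha(\tau)\,d\tau}{\tau^2+\omega^2}$$
is admissible, and
\begin{equation}\label{up}
m(P[\alpha])\le\int_1^\infty\alpha(\tau)\Bigl(\frac1\tau-\frac1{\tau+s}\Bigr)d\tau=\int_1^\infty\alpha(\tau)\,|\ell'(\tau)|\,d\tau .
\end{equation}
In particular, let $\kappa\ge1$, and let $P^\kappa$ correspond to the indicator function of $[\kappa,\infty)$. Then $P^\kappa$ has the density $\arctan(\omega/\kappa)/(\pi\omega)$, and $m(P^\kappa)\le\ln(1+s/\kappa)$.
\end{lem}

\begin{proof}
For $P^\kappa$, formula \eqref{g} gives $g_j=\ln(1+j/\kappa)$. Hence
$$g_j-g_{j-1}=\int_{\kappa-1/2}^{\kappa+1/2}\frac{dt}{j-\frac12+t}
=\int\frac{(j-\frac12)\,\nu(\eta)\,d\eta}{(j-\frac12)^2+\eta^2},\qquad
\nu(\eta)=\int_{\kappa-1/2}^{\kappa+1/2}\frac{t\,dt}{\pi(t^2+\eta^2)}>0 .$$
Comparison with \eqref{dg} shows that $P^\kappa=\int R_\eta\,\nu(\eta)\,d\eta$. So the form of $NP^\kappa+P^\kappa N$ is $\int|f_\xi(\frac12+i\eta)|^2\nu(\eta)\,d\eta$, which is positive definite. Every $P[\alpha]$ is an integral of the $P^\kappa$ with respect to a finite nonzero positive measure. Hence it is admissible by Lemmas \ref{l1} and \ref{l2}.

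For $f\in\cR$, apply \eqref{tm} to $\phi=(1-f)/(\lambda-\tau)$, multiply by $\omega^2$, and let $\omega\to\infty$. This gives $\|\phi\|^2\ge\pi/(\tau+s)$, that is,
$$\frac1\pi\int\frac{1-|1-f(i\omega)|^2}{\tau^2+\omega^2}\,d\omega\le\frac1\tau-\frac1{\tau+s}.$$
Integrating against $\alpha(\tau)\,d\tau$ and using \eqref{mrho}, we obtain \eqref{up}.
\end{proof}

Finally we turn to the known family. Put $p_\xi(t)=\sum_k\xi_k(-t)^{k-1}/(k-1)!$. The Korobov--Sklyar matrix is defined by $(W\xi,\xi)=\int_0^1(1-t)p_\xi(t)^2dt$. A change of variable gives
\begin{equation}\label{scale}
(r^NWr^N\xi,\xi)=\int_0^r(r-t)p_\xi(t)^2dt,\qquad\mbox{so}\quad r^NWr^N\ge rW\quad\mbox{for } r\ge1 .
\end{equation}
By the beta integral,
\begin{equation}\label{beta}
f_\xi(\lambda)=-\int_0^1p_\xi(t)(1-t)^{-\lambda}dt\qquad(\re\lambda<1).
\end{equation}
The Plancherel theorem now shows that $W$ has the density $1/(2\pi)$. Its vector is $\frac1{2\pi}\int\re v(i\omega)\,d\omega=-b/2$. The form of $NW+WN$ is $\int_0^1p_\xi^2\,dt$, so $W$ is admissible.

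We say that a positive definite matrix is of \emph{Hankel type} if it is a positive multiple of $W+\gamma bb^*$ for some $\gamma\in\R$. These matrices lie in $\cL_0$, since $bb^*\in\cL_0$. They include all the matrices $F^{-1}$ of \cite{I}. We do not require them to be admissible, so the whole range of $\gamma$ compatible with positive definiteness is covered.

\begin{lem}\label{l7}
We have $\wh W=2W/s$, and $\wh H\le\frac92\wh W$ for every $H$ of Hankel type.
\end{lem}

\begin{proof}
For $W$, the equality $a_1=-s$ reads $(W^{-1}b,b)=2s$. Hence $m(W)=s/2$ and $bb^*\le2sW$. Let $H=W+\gamma bb^*>0$. Then $\gamma>-1/(2s)$ and $(H^{-1}b,b)=2s/(1+2s\gamma)$. The Cauchy inequality $s^2=(a,b)^2\le m(H)(H^{-1}b,b)$ gives
$$m(H)\ge\tfrac s2\,(1+2s\gamma).$$
If $\gamma\ge0$, then $H\le(1+2s\gamma)W$, and so $\wh H\le\wh W$.

Let $\gamma<0$, so that $H\le W$. Since $G$ is lower triangular, the leading $k\times k$ block of \eqref{lyap} is the same equation in dimension $k$. Restrict the maximum in \eqref{m} to the first $k$ coordinates and apply the last display in dimension $k$. This gives $m(H)\ge\frac{s_k}2(1-s_k/s)$. Take the least $k$ with $s_k\ge s/3$. Then $s_k\le2s/3$: this is checked directly for $n=2,3$, and for $n\ge4$ we have $k\ge3$ and $s_k\le2s_{k-1}$. Thus $m(H)\ge s/9$.
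\end{proof}

\section{Synthesis of bounded controls and comparison of the times of motion}

We begin with the description of all admissible matrices and their controls.

\begin{thr}\label{t1}
Let $n\ge2$. For a symmetric system $(\eta_l,\gamma_l)$ put
\begin{equation}\label{main}
c_k(\eta)=\prod_{j=1}^k\frac1{i\eta-j+\frac12},\qquad
p_{jk}=\frac1{j+k}\sum_{l=1}^n\gamma_l\,c_j(\eta_l)\overline{c_k(\eta_l)},\qquad
h_k=\frac1k\sum_{l=1}^n\gamma_l\,c_k(\eta_l).
\end{equation}
Then $P=(p_{jk})$ is admissible, and every admissible matrix arises from exactly one symmetric system.

For such a $P$ and $x\ne0$, equation \eqref{eq} has a unique positive root $\Theta(x)$. The control
$$u(x)=\sum_{k=1}^n\frac{a_kx_k}{\Theta(x)^k},\qquad a=P^{-1}h,$$
brings every point $x$ to the origin in time exactly $\Theta(x)$. It is the only control continuous for $x\neq0$ with $\dot\Theta=-1$. It satisfies $|u|\le d$ everywhere if and only if $(P^{-1}h,h)\le d^2$, which can always be arranged by multiplying the weights by a common factor.
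\end{thr}

\begin{proof}
By Lemmas \ref{l1} and \ref{l2}, the map $P\mapsto NP+PN=((j+k)p_{jk})$ is a bijection from the admissible matrices onto the positive definite matrices of $\cL_{1/2}$. Lemma \ref{l3} with $\sigma=\frac12$ then gives \eqref{main}. The statements on uniqueness and on the bound follow from Lemma \ref{l1}.

The closed system is analytic outside the origin, and $\Theta(x(t))=\Theta(x_0)-t$ along its trajectories. So $x(t)=(\Theta(x_0)-t)^Nz(t)$, where $z(t)$ stays on the ellipsoid $S$. Hence the trajectory exists and is nonzero for $t<\Theta(x_0)$, and it tends to $0$ as $t\to\Theta(x_0)$.
\end{proof}

\begin{rem}
Consider $r$ chains of integrators of total length $n$. Now $A$ and $N$ are block diagonal, and the columns of $B$ are the first unit vectors of the blocks. The relations $NA-AN=A$ and $NB=B$ remain valid. Hence so do the proof of Lemma \ref{l2} and the diagonalization in Lemma \ref{l3}. They show that the system
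$$GP+PG^*+BY+Y^*B^*=0,\qquad NP+PN>0,\qquad P>0$$
of \cite{zim,pk} holds for some $Y$ if and only if $NP+PN$ is a nonsingular matrix of the form $\re\sum_{l=1}^ny_ly_l^*$, where $y_l=((\frac12+i\eta_l)I-G)^{-1}B\beta_l$ with $\eta_l\in\R$ and $\beta_l\in\mathbb C^r$. No uniqueness is claimed for $r>1$.
\end{rem}

The largest multiple of an admissible $P$ that respects the restriction $|u|\le d$ is $d^2\wh P$, and it gives the shortest time. For any positive definite $P\in\cL_0$, let $\Theta_{P,d}(x)$ be the least positive root of \eqref{eq} with the matrix $d^2\wh P$. If $P$ is admissible, the set $\{\Theta_{P,d}\le T\}$ is the solid ellipsoid with the matrix $d^2T^N\wh PT^N$. Hence, for admissible $P$, positive definite $P'\in\cL_0$ and $r>0$,
\begin{equation}\label{cmp}
\Theta_{P,d}\le r\,\Theta_{P',d'}\ \mbox{ on }\R^n\quad\Longleftrightarrow\quad d'^{\,2}\wh{P'}\le d^2\,r^N\wh Pr^N .
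\end{equation}

Let $\delta(P)$ be the least number $\delta$ such that $\wh{P'}\le\delta\wh P$ for all admissible $P'$. It is finite by \eqref{env}. If $P$ is admissible, then by \eqref{cmp} it is the least $\delta$ such that
$$\Theta_{P,\,d\sqrt\delta}(x)\le\Theta_{P',d}(x)\qquad\mbox{for all $x$ and all admissible $P'$.}$$
Thus $\sqrt{\delta(P)}$ is the factor by which the bound must be raised for the single matrix $P$ to match every competitor, even one chosen for the given initial point.

\begin{thr}\label{t2}
Let $n\ge2$.
\begin{itemize}
\item[i)] Every $H$ of Hankel type has $\delta(H)\ge s/(7\ln(1+s))$. Moreover, $\delta(W)\le Cn^2/\ln n$.
\item[ii)] The admissible matrix $P_*=P[\alpha]$ with
$$\alpha(\tau)=\frac1{\ell(\tau)}+\frac{200}{\ell(\tau)^2}+\frac{200}{\ell(1)}$$
has $\delta(P_*)\le\ln\ln n+C$.
\item[iii)] Every admissible $P$ has $\delta(P)\ge\ln\ln n-C$.
\end{itemize}
\end{thr}

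\begin{proof}
i) Let $P^1$ be the matrix $P^\kappa$ with $\kappa=1$. Its $(1,1)$ entry is $g_1=\ln2$, and that of $W$ is $\frac12$. Comparing these entries in $\wh{P^1}\le\delta(H)\wh H$ and using Lemmas \ref{l6} and \ref{l7}, we get
$$\frac{\ln2}{\ln(1+s)}\le\frac{9\,\delta(H)}{2s}.$$
This proves the first claim. By \eqref{env}, every admissible $P'$ satisfies $\wh{P'}\le99\pi W/\ell(1)$, which proves the second.

ii) Let $\rho_*$ be the density of $P_*$ from Lemma \ref{l6}, and let $M_*=2\omega\rho_*$. Then $M_*(\omega)=\int_1^\infty\alpha\,d\mu_\omega$, where
$$d\mu_\omega(\tau)=\frac{2\omega\,d\tau}{\pi(\tau^2+\omega^2)}$$
is a probability measure on $(0,\infty)$ with median $\omega$. We show that $M_*\ge E$.

If $\omega\le1$, then $\mu_\omega[1,\infty)=\frac2\pi\arctan\omega\ge\omega/2$. So $M_*(\omega)\ge100\,\omega/\ell(1)$.

Let $\omega\ge1$. We have
$$\int_0^\infty\ell\,d\mu_\omega\le\ell(\omega)+\frac2{\pi\omega}\int_0^\omega\ln\frac\omega\tau\,d\tau\le\ell(\omega)+1 .$$
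By Jensen's inequality, $\int_0^\infty\ell^{-1}d\mu_\omega\ge\ell(\omega)^{-1}-\ell(\omega)^{-2}$. The interval $(0,1)$ contributes at most $1/\ell(1)$ to this integral. The other two terms of $\alpha$, integrated over $[\omega,\infty)$, give at least $100/\ell(\omega)^2+100/\ell(1)$. Hence $M_*(\omega)\ge1/\ell(\omega)+99/\ell(\omega)^2$.

Now \eqref{env} gives $\wh{P'}\le P_*$ for all admissible $P'$. By \eqref{up},
$$\delta(P_*)\le m(P_*)\le\int_1^{\ell(1)}\Bigl(\frac1t+\frac{200}{t^2}+\frac{200}{\ell(1)}\Bigr)dt\le\ln\ell(1)+400\le\ln\ln n+C.$$

iii) We may assume that $n$ is large. Scale $P$ so that $m(P)=\delta(P)$. Then $P\ge\wh{P^\kappa}$ for all $\kappa\ge1$. We test these inequalities on functions concentrated in different frequency bands and add the results.

For $2k\le n$, the function $\phi_k=\frac12\chi_k\,(B_{2k}/B_k-1)$ belongs to $\cR$. Since $s_{2k}-s_k\le3s_k$,
$$|\phi_k(i\omega)|=\frac\omega{s_k}\,|\sin\theta_k|\,|\sin(\theta_{2k}-\theta_k)|\le\min\Bigl\{\frac\omega{s_k},\frac{3s_k}\omega\Bigr\}.$$
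For $\omega\ge3s_k$ we have $\pi s_k/(4\omega)\le\theta_k\le\theta_{2k}-\theta_k\le1$, and so $|\phi_k(i\omega)|\ge s_k/(4\omega)$. Hence $\int_0^\infty|\phi_k(i\omega)|^2d\omega/\omega\ge1/288$.

Let $J=\lfloor\log_2n\rfloor$, so that $\frac12<s/4^J<2$. For integers $1\le r\le J/2$, put $k=2^{J-r}$ and $\Omega_r=k^2$. Let $F_r$ be the multiple of $|\phi_k(i\omega)|^2$ with $\int_0^\infty F_r\,d\omega/\omega=1$. Since $\Omega_r/2\le s_k\le\Omega_r$, there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{band}
F_r(\omega)\le C_1\min\{\omega/\Omega_r,\ \Omega_r/\omega\}^2 .
\end{equation}
Put $I_r=\int_0^\infty F_rM\,d\omega/\omega$, where $M$ corresponds to $P$ as in Lemma \ref{l4}.

To bound $I_r$ from below, take $\kappa=\Omega_r/r\ge1$. For the density $\rho$ of $P^\kappa$ we have $2\omega\rho=\frac2\pi\arctan(\omega/\kappa)\ge1-\kappa/\omega$. Also $m(P^\kappa)\le\ln(1+2r4^r)\le r\ln4+\ln(3r)$. So $P\ge\wh{P^\kappa}$ and \eqref{band} give
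\begin{equation}\label{Ir}
I_r\ge\frac{1-2C_1/r}{r\ln4+\ln(3r)}\ge\frac1{r\ln4}-\frac{C\ln(3r)}{r^2}.
\end{equation}

To bound the sum of the $I_r$ from above, put $y=s^2/(3\omega^2)$. By \eqref{band},
$$\Phi_r(\omega):=\int_\omega^\infty F_r(t)\frac{dt}t\le\min\{1,\ 12C_1\,y\,16^{-r}\}.$$
Fix an absolute integer $r_0$ with $12C_1\le16^{r_0-2}$. Then
$$\sum_{r_0\le r\le J/2}\Phi_r(\omega)\le\int_1^\infty\min\{1,y\,16^{-t}\}\,dt\le\frac{\ln(1+y)}{\ln16}=\frac{L(\omega)}{\ln4}.$$
Indeed, the integral equals $y/(16\ln16)$ for $y\le16$, and $(\ln y+1-\ln16)/\ln16$ for $y\ge16$. Since $I_r=\int_0^\infty\Phi_r\,dM$ and $M$ is nondecreasing, \eqref{low} and \eqref{Ir} yield
$$\delta(P)=m(P)\ge\ln4\sum_{r_0\le r\le J/2}I_r\ge\ln J-C .$$
As $\ln J=\ln\ln n+O(1)$, the theorem is proved.
\end{proof}

Next we compare the times of motion under one and the same bound $d$.

\begin{thr}\label{t3}
Let $0<\varepsilon<1$. The matrix $P_\varepsilon=(1-\varepsilon)\wh W+\varepsilon\wh{P^1}$ is admissible, and the following statements hold.
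\begin{itemize}
\item[i)] For every $H$ of Hankel type, at all points,
$$(1-\varepsilon)\,\Theta_{P_\varepsilon,d}\le\Theta_{W,d}\le\tfrac92\,\Theta_{H,d}.$$
\item[ii)] For $n\ge n_0(\varepsilon)$ there is a nonempty open set, invariant under the maps $x\mapsto r^Nx$, $r>0$, on which
$$\Theta_{H,d}\ge c\,\varepsilon\,\frac{n^2}{\ln n}\,\Theta_{P_\varepsilon,d}\qquad\mbox{for every $H$ of Hankel type.}$$
\item[iii)] For every admissible $P$, at all points, $\Theta_{W,d}\le C\,\dfrac{n^2}{\ln n}\,\Theta_{P,d}$.
\end{itemize}
\end{thr}

\begin{proof}
By Lemma \ref{l1} the admissible matrices form a convex cone, so $P_\varepsilon$ is admissible. Convexity of $m$ gives $\wh{P_\varepsilon}\ge P_\varepsilon\ge(1-\varepsilon)\wh W$. Now i) follows from \eqref{scale}, \eqref{cmp} and Lemma \ref{l7}. In the same way, iii) follows from the estimate of $\delta(W)$ in Theorem \ref{t2}.

To prove ii), put $X=\varepsilon s/(512\ln(1+s))$, and let $n$ be so large that $X>1$. Let $k$ be the largest integer with $k^2<X$, and let $r=4k^2$. Then $1\le k\le n$ and $r\ge X$. Choose $\xi$ so that
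$$p_\xi(t)=\frac1{k^2}\sum_{j=0}^{k-1}(2j+1)\,\mathsf L_j(1-2t/r),$$
where $\mathsf L_j$ are the Legendre polynomials. Then $p_\xi(0)=1$, $|p_\xi|\le1$ on $[0,r]$, and $\int_0^rp_\xi^2\,dt=r/k^2=4$. Markov's inequality gives $|p_\xi'|\le2k^2/r=\frac12$ on $[0,r]$, so $p_\xi\ge\frac12$ on $[0,1]$.

The density of $P^1$ is at least $1/(\pi(1+\omega^2))$, because $\tau^2+\omega^2\le\tau^2(1+\omega^2)$ for $\tau\ge1$. The Poisson formula in the left half-plane, the Cauchy inequality and \eqref{beta} give $(P^1\xi,\xi)\ge f_\xi(-1)^2\ge1/16$. Together with \eqref{scale}, this yields
$$(\wh{P_\varepsilon}\xi,\xi)\ge\frac{\varepsilon}{16\ln(1+s)}>\frac{32k^2}s\ge(r^N\wh Wr^N\xi,\xi).$$
By \eqref{cmp}, the open invariant set $\{\Theta_{W,d}>r\,\Theta_{P_\varepsilon,d}\}$ is nonempty. On this set $\Theta_{H,d}\ge\frac29X\,\Theta_{P_\varepsilon,d}$ by i).
\end{proof}

Finally, consider the transfer from the rest point $e=(0,\dots,0,1)^*$ in unit time. Other rest points and other times reduce to this case by scaling. The least $d$ with $\Theta_{P,d}(e)\le1$ is $d(P)=(\wh P^{-1}e,e)^{1/2}$. As a unit we take $d_0=4^{n-1}(n-1)!$. By the classical Korkin--Zolotarev theorem (see \cite{kn}), this is the least bound with which any measurable control performs the transfer. The proof below does not use this fact.

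\begin{thr}\label{t4}
As $n\to\infty$,
$$\inf_{P\ {\rm admissible}}d(P)=\Bigl(\frac{2\sqrt2}\pi+o(1)\Bigr)\sqrt{n\ln n}\;d_0 .$$
Every $H$ of Hankel type has $d(H)\ge c\,n\,d_0$.
\end{thr}

\begin{proof}
The function $\phi=f_\xi/B_n$ runs over all real fractions with denominator $(\lambda+1)\cdots(\lambda+n)$ that vanish at infinity. We have $|\phi|=|f_\xi|$ on the imaginary axis, and $\xi_n=\phi(n)\,(2n)!/n!$. Hence, if $P$ has the density $\rho$,
$$d(P)^2=\Bigl(\frac{(2n)!}{n!}\Bigr)^2D(P),\qquad
D(P)=\max_{\phi\ne0}\frac{m(P)\,\phi(n)^2}{\int|\phi(i\omega)|^2\rho\,d\omega}.$$
By Stirling's formula, $((2n)!/n!)^2\sim16\,n\,d_0^2/\pi$. The choice $\phi=1/(\lambda+n)$ gives $D(W)\ge n/8$, and Lemma \ref{l7} then proves the claim about $H$. It remains to show that $\inf D(P)\sim(\ln n)/(2\pi)$.

For the upper bound take $P^\kappa$ with $\kappa=n/\ln n$. Then $m(P^\kappa)\le(1+o(1))\ln n$. Let $\Pi(\omega)=n/(\pi(n^2+\omega^2))$ be the Poisson kernel. Jensen's inequality and the subharmonicity of $\ln|\phi|$ give
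$$\int|\phi(i\omega)|^2\rho\,d\omega\ge\phi(n)^2\exp\int\Pi\ln\frac\rho\Pi\,d\omega .$$
For $\omega=nt$ we have $\rho/\Pi=\arctan(|t|\ln n)\,(1+t^2)/|t|$. With respect to $dt/(\pi(1+t^2))$, the means of $\ln(1+t^2)$ and $\ln|t|$ are $\ln4$ and $0$. By monotone convergence the exponential tends to $2\pi$. Thus $D(P^\kappa)\le(1+o(1))(\ln n)/(2\pi)$.

For the lower bound, let $q$ be a real polynomial with $q(0)=1$, and put
$$\Psi(\zeta)=(1-w^2)\,q(w),\qquad w=\frac{1-\zeta}{1+\zeta}.$$
Then $\Psi(1)=1$ and $\Psi(0)=\Psi(\infty)=0$. The substitution $t=\tan(\varphi/2)$ gives
$$I(q):=\int_0^\infty|\Psi(it)|^2\frac{dt}t=4\int_0^\pi|q(e^{i\varphi})|^2\sin\varphi\,d\varphi .$$
Szeg\H o's theorem \cite{gs} states that, for an integrable weight on the circle, the infimum of the weighted mean of $|q|^2$ over polynomials with $q(0)=1$ is the geometric mean of the weight. For an even weight, real polynomials suffice. The geometric mean of $|\sin\varphi|$ is $\frac12$, so $\inf_qI(q)=2\pi$.

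Fix $q$, and write $\Psi=U(\zeta)/(1+\zeta)^k$, where $U$ is a polynomial of degree less than $k$. For $n\ge k$ define $\phi$ by
$$\phi(n\zeta)=U(\zeta)\Big/\prod_{l=0}^{k-1}\Bigl(\zeta+1-\frac ln\Bigr).$$
This is one of the fractions above, and $\phi(n\zeta)=(1+o(1))\Psi(\zeta)$ uniformly for $\re\zeta\ge0$. By \eqref{env}, uniformly over admissible $P$,
$$\frac{\ell(n)}{D(P)}\le(1+o(1))\int_0^\infty|\Psi(it)|^2\Bigl(\frac{\ell(n)}{\ell(nt)}+\frac{99\,\ell(n)}{\ell(nt)^2}\Bigr)\frac{dt}t .$$
The bracket tends to $1$ for each $t$, and it is at most $100(1+|\ln t|)$. By dominated convergence the right side tends to $I(q)$. Since $\ell(n)\sim\ln n$ and $q$ is arbitrary, the lower bound follows.
\end{proof}

\medskip
\noindent{\bf Example.} Let $n=3$ and $d=1$. By Lemma \ref{l1} and Sylvester's criterion, the admissible matrices with $m(P)=1$ are
$$P=\frac1{36+\mu(w+7)^2}\begin{pmatrix}36+\mu(13+w)&-18-2\mu&6-\mu\\-18-2\mu&9+\mu&-3\\6-\mu&-3&1\end{pmatrix},
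\qquad\mu>\frac38,\quad w>3+\frac{4\mu}3 .$$
Their gains are $a=(-6,\,-19-w,\,-27-3w)^*$, so the full range of the last gain is $a_3<-75/2$. The family of \cite{I} is the line $\mu=1$, on which $a_3<-40$. The example of that paper is $\mu=1$, $w=6$.

Take $\mu=\frac12$ and $w=4$. Equation \eqref{eq} and the control become
$$\tfrac7{193}\,\Theta^6=2\Theta^4x_1^2+20\Theta^3x_1x_2+\Theta^2(38x_1x_3+57x_2^2)+232\,\Theta x_2x_3+247x_3^2,$$
$$u(x)=-\frac{6x_1}\Theta-\frac{23x_2}{\Theta^2}-\frac{39x_3}{\Theta^3},\qquad|u(x)|\le1 .$$
Let $x=(6,-23,60)^*$. Substituting $\Theta=9$ shows that this control brings $x$ to the origin in time less than $9$. Substituting $\Theta=11$ into the equation for $\mu=1$, $w=6$ shows that the control of \cite{I} needs time greater than $11$.

\end{document}
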